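# Inference on Average Persistence in a Stationary/Nonstationary AR(1) Model without Smoothness of the Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what can be learned about a deterministically time-varying AR(1) coefficient when its path is not smooth. The coefficient may be any sequence in $[-1+\varepsilon,1]$, and the error variance any sequence between two positive constants. We construct a randomized confidence interval for the average coefficient $\bar\rho$ over $m$ dates and show that it has correct uniform asymptotic size. The errors are independent and symmetric, with monotone and sufficiently fast decaying characteristic functions. The mean is unknown, varies slowly, and lies in a known interval.

For Gaussian errors we also obtain lower bounds. Over paths with $1-\bar\rho\le m^{-\gamma}$, the minimax rate is $(m^{-\gamma}\ln m)^{1/4}m^{-1/2}$ for $0\le\gamma<2/3$. The interval attains this rate without knowledge of $\gamma$. For $2/3<\gamma<1$, no estimator has a better rate than the constant estimator 1. Alternatives whose total mean reversion grows like a small power of $m$ cannot be uniformly distinguished from a random walk. Nonlinear averages of the coefficient, and average persistence in an AR(2) model, have no uniformly consistent estimators.

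## 1 Introduction

Many questions about economic time series concern changes in persistence. Andrews and Li (2024), hereafter AL, study such questions in a time-varying-parameter (TVP) AR(1) model that can be stationary at some dates and have a unit root at others. Their confidence interval (CI) is based on least squares (LS) over a window of dates. Its validity requires the coefficient $\rho_t$ to be twice differentiable in rescaled time. It also requires the window to be short enough that $1-\rho_t$ is nearly constant in relative terms.

Policy changes, crises, and seasonal effects need not respect these restrictions, and without them LS can be far from any typical value of the coefficient. Suppose $\rho_t=1$ on $m^{2/3}$ consecutive dates out of $m$ and $\rho_t=0$ on the rest. The average coefficient tends to zero, while the LS estimator tends to one.

This paper imposes no smoothness on the coefficient or on the error variance, so there are two free parameters per observation. The parameter of interest is the average coefficient $\bar\rho$ over a window of $m$ dates. There are four results.

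First, uniformly valid inference on $\bar\rho$ is possible. The CI uses a normal critical value and allows stationary, local-to-unity, and unit root behavior to alternate in any pattern. In exchange we ask more of the errors than AL do. They must be independent and symmetric, with monotone and sufficiently fast decaying characteristic functions. The mean may be unknown and slowly varying, but a compact interval containing it must be known.

Second, for Gaussian errors we determine the minimax rate at every polynomial distance $m^{-\gamma}$ from the unit root with $0\le\gamma<1$, apart from the threshold $\gamma=2/3$. For $\gamma=0$, the parametric rate is missed by a factor of exactly $(\ln m)^{1/4}$. Closer to the unit root the loss is polynomial. With a constant coefficient, the memory length $1/(1-\bar\rho)$ can be estimated with vanishing relative error whenever it is $o(m)$. Without smoothness, this barrier moves from $m$ to $m^{2/3}$.

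Third, unit root testing becomes harder. A constant alternative is detectable as soon as $\sum_t(1-\rho_t)\to\infty$. We exhibit a mixture of Gaussian TVP alternatives with $\sum_t(1-\rho_t)\ge m^{\kappa_0}$, for some $\kappa_0>0$, that merges in total variation with a random walk started at its mean. Any exponent above $1/4$ is detectable.

Fourth, the choice of parameter is largely forced. In the Gaussian model with unrestricted variances, the time average of a continuous function of $\rho_t$ has a uniformly consistent estimator if and only if the function is affine. With a second lag, even average persistence has none.

Uniform inference in constant-coefficient AR models is treated by Mikusheva (2007) and Andrews, Li, and Zheng (2026), among others. The TVP literature, including Dahlhaus (1997) and AL, restricts the variation of the path. Mies (2023) estimates integrated parameters under weak variation bounds, but with short memory throughout. Bykhovskaya and Phillips (2018, 2020) consider unit root tests against functional local-to-unity alternatives. Horváth and Trapani (2016) estimate the mean of i.i.d. random coefficients without assuming stationarity. The near observational equivalence results of Faust (1996) rely on flexible short-run dynamics, which are absent here. We are not aware of earlier uniform CIs or minimax rates for unrestricted deterministic paths that can reach the unit root.

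Several ingredients come from elsewhere. Averaging a trimmed reciprocal of the regressor is the approach of Graham and Powell (2012) to correlated random coefficient panels. Sasaki and Ura (2021) and Chen, Jin, and Ren (2026) remove its bias to higher order. Our trimming is a spectral cutoff, as in deconvolution. Nonlinear instruments for autoregressions are studied by Phillips, Park, and Chang (2004). The mean is handled by the exponential mechanism of McSherry and Talwar (2007); see Zrnic and Jordan (2023) for the use of such randomization in inference. The main new work consists of inequalities that hold for every coefficient path up to the unit root, and of priors that hide mean reversion where a random walk returns to its mean.

Section 2 gives the model, Section 3 defines the CI, and Section 4 states the results. The Supplemental Material contains the proofs. Limits are taken as $m\to\infty$. The paper is theoretical and does not assess finite-sample performance.

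## 2 Model

Label the dates in the window $1,\dots,m$. We observe $Y_1,\dots,Y_m$, where

$$
Y_t=\mu_t+X_t,\qquad X_t=\rho_tX_{t-1}+\sigma_tU_t,\qquad X_0=x. \tag{2.1}
$$

The sequences $\rho_t$, $\sigma_t$, and $\mu_t$ are nonrandom and may depend on $m$. Define

$$
\delta_t:=1-\rho_t,\qquad \Theta:=\sum_{t=1}^m\delta_t,\qquad \bar\rho:=1-\Theta/m. \tag{2.2}
$$

We call $\Theta$ the total mean reversion. The window can be the whole sample, or a local neighborhood of length $m=nh$ in a sample of size $n$, as in AL.

## 3 Confidence Interval for the Average Coefficient $\bar\rho$

### 3.1 Estimator of $\bar\rho$

For a frequency $w>0$ and a center $c$, let

$$
\begin{aligned}
g_w(y)&:=\frac{1-\cos wy}{y}=\int_0^w\sin(\omega y)\,d\omega,\\
Z_t(w,c)&:=-g_w(Y_{t-1}-c)(Y_t-Y_{t-1}),\qquad S(w,c):=\sum_{t=2}^mZ_t(w,c).
\end{aligned} \tag{3.1}
$$

To see the idea, take $\mu_t=c=0$. Then

$$
Z_t(w,0)=\delta_t-\delta_t\cos(wY_{t-1})-g_w(Y_{t-1})\sigma_tU_t .
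$$

The last term is a martingale difference. For large $w$, the cosine has a very small mean because $Y_{t-1}$ contains a fresh innovation. So each $Z_t$ is nearly unbiased for its own $\delta_t$, whatever the coefficients at other dates are.

Now let $\mu_t$ be unknown and lie in a known compact interval $\mathcal C$. Choose a frequency $K=K_m\to\infty$ and set

$$
k:=1/|\mathcal C|,\quad f_m:=m^{1/2}\ln^2m,\quad
\widehat L:=f_m+\sum_{t=1}^m(1+Y_t^2)^{-1},\quad \widehat\tau:=K^{1/4}\widehat L^{1/2}.
$$

Draw $\widehat c$ from the density on $\mathcal C$ proportional to $\exp\{S(k,c)/\widehat\tau\}$. If $\mathcal C$ is a single point, $\widehat c$ is that point. The estimator is

$$
\widehat\rho:=1-\widehat\Theta/m,\qquad\text{where }\widehat\Theta:=S(K,\widehat c). \tag{3.2}
$$

Near a unit root the mean is not consistently estimable. The random draw makes $\widehat c$ asymptotically independent of the data, while keeping it close to the mean whenever the distance matters for the bias.

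### 3.2 Confidence Interval for $\bar\rho$

Let $z_{1-\alpha/2}$ be the standard normal quantile. The nominal $1-\alpha$ CI is

$$
CI_m:=\big[\widehat\rho\pm z_{1-\alpha/2}\,\widehat s/m\big],\qquad\text{where }\widehat s^{\,2}:=Kf_m+\sum_{t=2}^mZ_t(K,\widehat c)^2. \tag{3.3}
$$

The term $Kf_m$ matters asymptotically only when the series seldom visits its mean.

## 4 Asymptotics

### 4.1 Parameter Space

Fix $\varepsilon\in(0,1]$, $0<\sigma_L<\sigma_U<\infty$, and $M\ge3$. Let $\psi(\omega):=\exp\{-\Psi(\omega^2)\}$, where $\Psi$ is concave and strictly increasing, $0\le\Psi(u)\le u/2$, and $\int_0^\infty\omega^2\psi(\omega)\,d\omega<\infty$. The parameter space $\Lambda_m$ consists of all specifications of (2.1) such that:

(i) $\rho_t\in[-1+\varepsilon,1]$ and $\sigma_t\in[\sigma_L,\sigma_U]$ for every $t$;

(ii) $\mu_t\in\mathcal C$ and $|\mu_t-\mu_{t-1}|\le Mm^{-5/4}$;

(iii) the $U_t$ are independent with $EU_t^2=1$ and $EU_t^4\le M$, and on $[0,\infty)$ their characteristic functions are real, nonnegative, nonincreasing, and bounded by $\psi$;

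(iv) $|x|\le m^M$.

Part (i) places no restriction on changes over time. Part (ii) holds for a Lipschitz mean function under AL's bandwidth condition $nh^5\to0$, and for a constant mean under any bandwidth. Part (iii) covers normal errors with $\Psi(u)=u/2$. It covers logistic errors, and Student $t$ errors with more than four degrees of freedom, with $\Psi(u)=b\{(1+u)^{1/2}-1\}$ for small $b>0$. A random initial value that is independent of the later errors, and satisfies (iv) with probability tending to one, is handled by conditioning.

### 4.2 Correct Asymptotic Size of the Confidence Interval for $\bar\rho$

**Assumption 1 (Frequency $K$).** $K\to\infty$, $K\le m^{1/2}$, and $\psi(\sigma_LK)=O(m^{-1/2})$.

The choice $K=m^{1/6}$ always satisfies Assumption 1. For normal errors one can take $K=(\ln m)^{1/2}/\sigma_L$. Define

$$
V_t:=\operatorname{Var}(X_t)\qquad\text{and}\qquad L:=\sum_{t=1}^mV_t^{-1/2}.
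$$

**Theorem 4.1 (Size and Length of $CI_m$).** *Under Assumption 1:*

(a) $\liminf_{m\to\infty}\inf_{\lambda\in\Lambda_m}P_\lambda(\bar\rho\in CI_m)=1-\alpha$.

(b) *$m(\widehat\rho-\bar\rho)/\widehat s\to_dN(0,1)$ along every sequence $\lambda_m\in\Lambda_m$ with $L/f_m\to\infty$. A sufficient condition is $(1-\bar\rho)m^{1/2}/\ln^2m\to\infty$.*

(c) *Uniformly over $\Lambda_m$, both $|\widehat\rho-\bar\rho|$ and the length of $CI_m$ are*

$$
O_p\Big(K^{1/2}\big\{(1-\bar\rho)^{1/4}m^{-1/2}+m^{-3/4}\ln m\big\}\Big).
$$

### 4.3 Minimax Rates

Let $\Lambda_m^G\subset\Lambda_m$ be the submodel with normal errors, $\mu_t=0$, $x=0$, and $\rho_t\in[0,1]$, where we take $0\in\mathcal C$. Let $\Lambda_m^1\subset\Lambda_m^G$ impose in addition that $\sigma_t=\sigma_U$ for all $t$. Let $\Lambda_m^G(\gamma)$ and $\Lambda_m^1(\gamma)$ be the subsets on which $1-\bar\rho\le m^{-\gamma}$.

We call $r_m$ a *lower rate* on a class if, for some $c>0$,

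$$
\liminf_{m\to\infty}\ \inf_{\tilde\rho}\ \sup_\lambda P_\lambda(|\tilde\rho-\bar\rho|\ge cr_m)>0,
$$

where $\tilde\rho$ ranges over all estimators, randomized or not. It is the *minimax rate* if, in addition, some estimator has error $O_p(r_m)$ uniformly over the class.

**Theorem 4.2 (Minimax Rates).**

(a) *For $0\le\gamma<2/3$, the minimax rate on $\Lambda_m^G(\gamma)$ is*

$$
r_m=(m^{-\gamma}\ln m)^{1/4}m^{-1/2},
$$

*and $\widehat\rho$ with $K=(\ln m)^{1/2}/\sigma_L$ attains it. Any CI with asymptotic size at least $1-\alpha>1/2$ on this class has length at least of order $r_m$, with probability bounded away from zero, along some sequence in the class.*

(b) *For $0\le\gamma<2/3$, $m^{-\gamma/4-1/2}$ is a lower rate on $\Lambda_m^1(\gamma)$.*

(c) *For $2/3<\gamma<1$, the minimax rate on both $\Lambda_m^G(\gamma)$ and $\Lambda_m^1(\gamma)$ is $m^{-\gamma}$. It is attained by $\tilde\rho\equiv1$.*

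**Remark 4.1.** With normal errors and $K$ as in part (a), Theorem 4.1(c) gives $(1-\widehat\rho)/(1-\bar\rho)\to_p1$ whenever $1-\bar\rho$ is of larger order than $m^{-2/3}(\ln m)^{1/3}$. Part (c) shows that the exponent $2/3$ cannot be improved. By parts (b) and (c), the polynomial loss is due to variation in $\rho_t$ alone, since it remains when the mean and variance are known constants.

### 4.4 Testing for a Unit Root

Within $\Lambda_m^1$, consider $H_0:\rho_t=1$ for all $t$, against $H_1(\kappa):\Theta\ge m^\kappa$.

**Theorem 4.3 (Hidden Mean Reversion).**

(a) *There is $\kappa_0>0$ such that, for every sequence of tests, the minimum power over $H_1(\kappa_0)$ is at most the size plus $o(1)$. This remains true if the alternatives must satisfy $\max_t\delta_t\le3m^{-1/8}$.*

(b) *For $1/4<\kappa\le1$, there is a test whose size tends to zero and whose minimum power over $H_1(\kappa)$ tends to one.*

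**Remark 4.2.** The critical testing exponent lies in $(0,1/4]$, and we do not determine it. Nor do we determine the exact estimation rate at $\gamma=2/3$, or the shortest possible CI length for $\gamma\ge2/3$.

### 4.5 Other Measures of Persistence

**Theorem 4.4 (Nonlinear Averages and AR(2) Models).**

(a) *Let $\chi$ be continuous on $[0,1]$. Then $m^{-1}\sum_t\chi(\rho_t)$ has an estimator that is uniformly consistent over $\Lambda_m^G$ if and only if $\chi$ is affine.*

(b) *Let $X_t=\rho_tX_{t-1}+\beta_t(X_{t-1}-X_{t-2})+\sigma_tU_t$ be observed, with zero initial values and i.i.d. standard normal errors. For any $\epsilon>0$, no estimator of $m^{-1}\sum_t\rho_t$ is uniformly consistent over $|\rho_t|,|\beta_t|\le\epsilon$ and $\sigma_t\in[\sigma_L,\sigma_U]$.*

### 4.6 Preliminaries

Theorem 4.1 rests on three lemmas. They hold along every sequence $\lambda_m\in\Lambda_m$, and $C$ denotes positive constants that do not depend on the sequence. For $0\le s\le t$, let

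$$
p_{t,s}:=\prod_{r=s+1}^t\rho_r,\qquad W_{t,s}:=X_t-p_{t,s}X_s,\qquad V_{t,s}:=\operatorname{Var}(W_{t,s})=\sum_{r=s+1}^t\sigma_r^2p_{t,r}^2 .
$$

Thus $V_t=V_{t,0}$ and $a_t:=EX_t=xp_{t,0}$. Let $t_0$ be the last date with $|a_t|>1/m$, or zero if there is none. Set

$$
\bar L:=L+f_m\qquad\text{and}\qquad D:=\sum_{t=2}^m\delta_t/V_{t-1}.
$$

**Lemma 4.1 (Inequalities for Arbitrary Paths).**

(a) $\sum_{t\le j}V_t^{-1/2}\le Cm^{1/2}(1+\sum_{t\le j}\delta_t)^{1/2}$ *for all* $j\le m$.

(b) $\Theta\le C(1+Lv^{-1/2})+vD$ *for all* $v\ge1$. *Also,* $D\le CL$ *and* $\Theta\le CL$.

(c) $\sum_tV_t^{-3/2}\le C(1+\Theta)$.

(d) $\sum_{t>s}|p_{t,s}|/V_{t,s}\le C\ln m$ *for all* $s$.

(e) $\sum_{s\ge1}\big(\sum_{s<t<m}\delta_{t+1}|p_{t,s}|/V_{t,s}\big)^2\le C\Theta$.

(f) $\sum_{t\le t_0}\delta_t\le C\ln m$ *and* $\sum_{t\le t_0}V_t^{-1/2}=o(f_m)$.

**Lemma 4.2 (The Random Center).** *Under Assumption 1, there is a random variable $\tilde c$ in $\mathcal C$, independent of the data $Y$, such that the total variation distance between the laws of $(Y,\widehat c)$ and $(Y,\tilde c)$ tends to zero and $(\tilde c-\mu_1)^2D=O_p(K^{1/4}\bar L^{1/2})$.*

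**Lemma 4.3 (Asymptotics at a Nonrandom Center).** *Under Assumption 1, compute $\widehat\Theta$ and $\widehat s$ at nonrandom centers $c\in\mathcal C$ with $(c-\mu_1)^2D\le K^{1/3}\bar L^{1/2}$. There are constants $s_m\asymp(K\bar L)^{1/2}$, with $s_m^2\ge Kf_m$, such that $\widehat s/s_m\to_p1$. Moreover, $(\widehat\Theta-\Theta)/s_m\to_dN(0,\upsilon)$ along any subsequence on which $1-Kf_m/s_m^2\to\upsilon$.*

---

# Supplemental Material

## A Theory

### A.1 Proof of Theorem 4.1

Take any sequence $\lambda_m\in\Lambda_m$. By Lemma 4.2 we may replace $\widehat c$ by $\tilde c$, which satisfies the condition of Lemma 4.3 with probability tending to one. That lemma holds for every admissible sequence of centers, and hence uniformly over them. So we may apply it conditionally on $\tilde c$.

Since $\upsilon\le1$, the lower limit of the coverage probability is at least $1-\alpha$. If $L/f_m\to\infty$, then $\upsilon=1$. This proves (b), with the sufficient condition following from $\Theta\le CL$. The case $\rho_t\equiv0$ then gives equality in (a). Finally, $\widehat\Theta-\Theta$ and $\widehat s$ are $O_p((K\bar L)^{1/2})$, and Lemma 4.1(a) gives (c). ∎

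### A.2 Proof of Lemma 4.1

We use $V_t=\rho_t^2V_{t-1}+\sigma_t^2$ with $V_0=0$, and $1-|\rho_t|\le\delta_t\le C(1-|\rho_t|)$.

(a) We have $V_t^{1/2}-|\rho_t|V_{t-1}^{1/2}\ge\sigma_t^2/(2V_t^{1/2})$. Summing gives

$$
\sum_{t\le j}V_t^{-1/2}\le CV_j^{1/2}+C\sum_{t\le j}(1-|\rho_t|)V_{t-1}^{1/2}.
$$

Now use the Cauchy–Schwarz (CS) inequality and $V_j+\sum_{t\le j}(1-\rho_t^2)V_{t-1}=\sum_{t\le j}\sigma_t^2\le Cm$.

(b) By concavity of the logarithm,

$$
0\le\ln\frac{v+V_m}{v}\le\sum_{t=1}^m\frac{\sigma_t^2-(1-\rho_t^2)V_{t-1}}{v+V_{t-1}}.
$$

Since $v+V\ge2(vV)^{1/2}$, it follows that $\sum_t\delta_tV_{t-1}/(v+V_{t-1})\le C(1+Lv^{-1/2})$. Also, $\sum_t\delta_tv/(v+V_{t-1})\le2+vD$. Adding the two bounds proves the first claim. The bound $D\le CL$ holds because $\delta_t\le2$ and $V_t\ge\sigma_L^2$. Taking $v=1$ then gives $\Theta\le CL$.

(c) Sum over $t$ the inequalities

$$
(1+V_t)^{-1/2}+\tfrac12\sigma_t^2(1+V_t)^{-3/2}\le(1+\rho_t^2V_{t-1})^{-1/2}\le(1+V_{t-1})^{-1/2}+1-|\rho_t|.
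$$

(d) Only dates with $p_{t,s}\neq0$ contribute. For these, let $A_t:=\sum_{r=s+1}^t|p_{r,s}|^{-1}\ge t-s$. The CS inequality gives $V_{t,s}\ge\sigma_L^2p_{t,s}^2A_t^2/(t-s)$. Hence

$$
|p_{t,s}|/V_{t,s}\le C(A_t-A_{t-1})\min(A_t^{-1},mA_t^{-2}).
$$

The sum over $t$ is at most $C\int_0^\infty\min(1,u^{-1},mu^{-2})\,du=C(2+\ln m)$.

(e) For $s<t\le t'$, we have $V_{t',s}\ge\max(\sigma_L^2,p_{t',t}^2V_{t,s})\ge C^{-1}|p_{t',t}|^{1/2}V_{t,s}^{1/4}$. Expanding the square, the left side of (e) is therefore at most

$$
C\sum_t\delta_{t+1}\Big(\sum_{1\le s<t}p_{t,s}^2V_{t,s}^{-5/4}\Big)\Big(\sum_{t'\ge t}\delta_{t'+1}|p_{t',t}|^{1/2}\Big).
$$

Since $V_{t,s-1}=V_{t,s}+\sigma_s^2p_{t,s}^2\le CV_{t,s}$, the first bracket is at most $C\int_{\sigma_L^2}^\infty u^{-5/4}du$. The second is bounded by telescoping, because $\delta_{t'+1}|p_{t',t}|^{1/2}\le C(|p_{t',t}|^{1/2}-|p_{t'+1,t}|^{1/2})$.

(f) If $t_0\ge1$, then $m^{-1}<|a_{t_0}|\le m^M\exp\{-\sum_{t\le t_0}(1-|\rho_t|)\}$. This gives the first claim, and (a) gives the second. ∎

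### A.3 Moment Bounds

**Fourier bounds.** Let $W=W_{t,s}$, with $s<t$, have variance $V$ and characteristic function $\phi$. On $[0,\infty)$, $\phi$ is nonnegative and nonincreasing. Because $\Psi$ is subadditive,

$$
1-V\omega^2/2\le\phi(\omega)\le\psi(V^{1/2}\omega).
$$

Hence $\omega^2\phi(\omega)\le C/V$ and $\int_0^\infty\omega^j\phi\,d\omega\le CV^{-(j+1)/2}$ for $j=0,1,2$. By Fourier inversion and $\cos u\ge1-u^2/2$, the density $f$ of $W$ satisfies

$$
f\le CV^{-1/2},\qquad|f'|\le C/V,\qquad f(y)\ge C^{-1}V^{-1/2}-Cy^2V^{-3/2}. \tag{A.1}
$$

Let $F:=1-\phi$, a distribution function on $[0,\infty)$. By (3.1) and symmetry,

$$
E[Wg_w(W-d)]=1-\phi(w)-\beta(w,d),\qquad\beta(w,d):=\int_0^w(1-\cos\omega d)\,dF(\omega).
$$

We claim that

$$
0\le\beta(w,d)\le Cd^2/V,\qquad\text{and}\qquad\beta(k,d)\ge C^{-1}d^2/V\ \text{ for }|d|\le1/k. \tag{A.2}
$$

The upper bound follows from $\int\omega^2dF=2\int\omega\phi\,d\omega$. For the lower bound, let $q:=1-\psi(\sigma_Lk)>0$. Then $F(k)\ge q$ and $F((q/V)^{1/2})\le q/2$, so $\int_0^k\omega^2dF\ge q^2/(2V)$. Now use $1-\cos u\ge u^2/3$ for $|u|\le1$.

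**A variance bound.** Let $b_t$ be bounded functions with bounded derivatives. Suppose $\sup_y|Eb_t'(y+W_{t,s})|\le B_t/V_{t,s}$ for all $s<t$. Then

$$
\operatorname{Var}\sum_tb_t(X_t)\le2\sum_tEb_t(X_t)^2+2\sigma_U^2\sum_{s\ge1}\Big(\sum_{t>s}\frac{B_t|p_{t,s}|}{V_{t,s}}\Big)^2. \tag{A.3}
$$

To see this, decompose the sum into martingale differences by revealing $U_1,U_2,\dots$ in turn. The $s$th difference is $b_s(X_s)+u_s(X_s)$ minus its conditional mean, where $u_s(y):=\sum_{t>s}Eb_t(p_{t,s}y+W_{t,s})$. The inner sum in (A.3) bounds the Lipschitz constant of $u_s$, and $X_s$ has conditional variance $\sigma_s^2$.

**Decomposition of $Z_t$.** Let $w\in\{k,K\}$ and $c\in\mathcal C$. Write $d:=c-\mu_1$, $d_t:=c-\mu_{t-1}$, $e_t:=\sigma_tU_t$, and $G_t:=g_w(X_{t-1}-d_t)$. Then

$$
Z_t(w,c)=-G_te_t+\delta_th_t(X_{t-1})-G_t(\mu_t-\mu_{t-1}), \tag{A.4}
$$

where

$$
h_t(y):=yg_w(y-d_t)=1-\cos w(y-d_t)+d_tg_w(y-d_t).
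$$

We have $|g_w|\le w$ and $\int g_w^2=\pi w$. So the last term of (A.4) sums to at most $Cwm^{-1/4}\le Cm^{1/4}$ in absolute value. The Fourier bounds give

$$
\begin{gathered}
EG_t^2\le CwV_{t-1}^{-1/2},\qquad EG_t^4\le Cw^3V_{t-1}^{-1/2},\qquad Eh_t(X_{t-1})^2\le C(1+d_t^2w),\\
\sup_y|Eh_t(y+W)|\le C,\qquad\sup_y|Eh_t'(y+W)|\le C/V.
\end{gathered} \tag{A.5}
$$

By the second line of (A.5) and Lemma 4.1(f), replacing $X_{t-1}=a_{t-1}+W_{t-1,0}$ by $W_{t-1,0}$ changes $\sum_t\delta_tEh_t(X_{t-1})$ by $O(\ln m)$. Next, $|d_t-d|\le Mm^{-1/4}$, and $(D+\Theta)m^{-1/2}\le CL^{1/2}$ because $L\le Cm$. Thus (A.2) and Assumption 1 yield

$$
|ES(K,c)-\Theta|\le C(d^2D+\bar L^{1/2}). \tag{A.6}
$$

For $\Gamma(c):=ES(k,\mu_1)-ES(k,c)$, they also yield

$$
C^{-1}d^2D-C\bar L^{1/2}\le\Gamma(c)\le C(d^2D+\bar L^{1/2}). \tag{A.7}
$$

### A.4 Proof of Lemma 4.2

The result is trivial if $\mathcal C$ is a point, so suppose it is not.

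The summands of $\widehat L$ are functions of $X_t$ with integral $\pi$. By integration by parts and (A.1), inequality (A.3) applies with $B_t=C$. Lemma 4.1(d) then gives $\operatorname{Var}\widehat L\le Cm\ln^2m=o(f_m^2)$. By (A.1), $E(1+Y_t^2)^{-1}\le CV_t^{-1/2}$ for all $t$, with a matching lower bound for $t>t_0$. So $E\widehat L\asymp\bar L$ by Lemma 4.1(f). Hence $\widehat\tau/\tau\to_p1$, where

$$
\tau:=K^{1/4}(E\widehat L)^{1/2}\asymp K^{1/4}\bar L^{1/2}.
$$

Let $\zeta(c):=S(k,c)-ES(k,c)$ and differentiate (A.4) in $c$. Since $g_k'$ is bounded and square integrable, the first term sums to a martingale with variance at most $CL$, and the third is negligible. The function

$$
\partial_ch_t(y)=-k\sin k(y-d_t)+g_k(y-d_t)-d_tg_k'(y-d_t)
$$

is bounded and obeys the last bound in (A.5). By (A.3) and Lemma 4.1(e), the sum of the second terms has variance at most $C\Theta\le CL$. Therefore

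$$
\sup_{c\in\mathcal C}|\zeta(c)-\zeta(\mu_1)|\le\int_{\mathcal C}|\zeta'(c)|\,dc=O_p(L^{1/2})=o_p(\tau).
$$

Let $\tilde c$ be drawn, independently of $Y$, from the nonrandom law $\pi_m(dc)\propto e^{-\Gamma(c)/\tau}dc$ on $\mathcal C$. For each fixed $b>0$,

$$
\int_{\mathcal C}e^{-b(c-\mu_1)^2D/\tau}dc\asymp(1+D/\tau)^{-1/2}.
$$

Together with (A.7) and $\bar L^{1/2}=o(\tau)$, this gives

$$
\int e^{|\Gamma|/(2\tau)}d\pi_m\le C. \tag{A.8}
$$

In particular $\Gamma(\tilde c)=O_p(\tau)$, so $(\tilde c-\mu_1)^2D=O_p(\tau)$.

Given $Y$, the law of $\widehat c$ is proportional to $R(c)\pi_m(dc)$, where $|\ln R(c)|\le o_p(1)(1+|\Gamma(c)|/\tau)$ uniformly in $c$. By (A.8), $\int|R-1|\,d\pi_m\to_p0$. So the conditional total variation distance tends to zero in probability, and hence in mean. ∎

### A.5 Proof of Lemma 4.3

Take $w=K$. Lemma 4.1(b) with $v=m^{1/24}$ gives

$$
d^2\Theta\le C(1+Lv^{-1/2})+vK^{1/3}\bar L^{1/2}=o(\bar L), \tag{A.9}
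$$

because $K^{1/3}\le m^{1/6}$ and $\bar L^{1/2}\ge m^{1/4}$. Hence $\sum_t\delta_t(1+d_t^2K)=o(K\bar L)$. By (A.3), (A.5), and Lemma 4.1(e), the sum $\sum_t\delta_th_t(X_{t-1})$ has variance $o(K\bar L)$. Combining these facts with (A.4) and (A.6),

$$
\widehat\Theta-\Theta=-\sum_tG_te_t+o_p\big((K\bar L)^{1/2}\big),\qquad\sum_t(Z_t+G_te_t)^2=o_p(K\bar L). \tag{A.10}
$$

Let $Q:=\sum_t\sigma_t^2G_t^2$ and $s_m^2:=EQ+Kf_m$. Then $EQ\le CKL$. For a lower bound, note that $g_K^2\ge C^{-1}K^2$ on $[1/K,2/K]$. Apply the last inequality of (A.1) at the dates after $t_0$. Parts (c) and (f) of Lemma 4.1, with (A.9), give

$$
EQ/K\ge C^{-1}L-o(f_m)-C(d^2+K^{-2}+m^{-1/2})(1+\Theta)=C^{-1}L-o(\bar L).
$$

Thus $s_m^2\asymp K\bar L$.

Inequality (A.3) applies to $Q$ with $B_t=CK$, because $\int g_K^2=\pi K$. Using Lemma 4.1(d) and $K=o(\bar L)$,

$$
\operatorname{Var}Q\le C(K^3L+K^2m\ln^2m)=o(s_m^4),\qquad\sum_tE(G_te_t)^4\le CK^3L=o(s_m^4).
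$$

It follows that $Q$ and $\sum_tG_t^2e_t^2$ both equal $EQ+o_p(s_m^2)$. With (A.10), this gives $\widehat s/s_m\to_p1$.

On the stated subsequence, the martingale $\sum_tG_te_t/s_m$ has conditional variance $Q/s_m^2\to_p\upsilon$ and satisfies the Lyapunov condition. For $\upsilon>0$, it converges to $N(0,\upsilon)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). For $\upsilon=0$, use Chebyshev's inequality. ∎

### A.6 Proof of Theorem 4.2

The upper bound in (a) follows from Theorem 4.1(c), and the one in (c) is immediate. For the lower bounds, normalize $\sigma_U=1$.

**Step 1: reduction to blocks.** Form $N=\lfloor m/\ell\rfloor$ blocks of $\ell\ge4$ dates, and set $\rho_t=\sigma_t=1$ on the remaining dates. Set $\rho_t=0$ on the first date of each block, which makes the blocks independent. A *plain* block has $\sigma_t=1$ throughout and $\rho_t=1$ on its other dates, so it is a random walk $X_1,\dots,X_\ell$. Likelihood ratios and their moments refer to this law.

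We draw block parameters i.i.d. from prior 0 or prior 1. Each prior selects the plain block with probability $1-\eta\ge1/2$. The block sum of $\delta_t$ always lies in $[1,2+\ln\ell]$. Let $\Delta>0$ be the difference of its two prior means, and let $\mathcal L_0,\mathcal L_1$ be the mixture likelihood ratios for one block. Suppose that

$$
NE(\mathcal L_1-\mathcal L_0)^2\le c_0,\qquad\frac{N\Delta^2}{\eta\ln^2\ell}\to\infty,\qquad N\{1+\eta(1+\ln\ell)\}\le\tfrac12m^{1-\gamma}. \tag{A.11}
$$

Since $\mathcal L_0\ge1/2$, the $\chi^2$ divergence between the two mixtures for the full sample is at most $e^{2c_0}-1$. Their total variation distance $\mathrm{TV}$ is therefore small when $c_0$ is small. By Chebyshev's inequality, with probability tending to one $\Theta$ is within $N\Delta/4$ of its prior mean, and hence is at most $m^{1-\gamma}$.

It follows that every estimator of $\Theta$ errs by at least $N\Delta/4$, at some parameter in the class, with probability at least $(1-\mathrm{TV})/2-o(1)$. Likewise, under prior 0 a valid CI for $\Theta$ meets both sets on which $\Theta$ concentrates with probability at least $1-2\alpha-\mathrm{TV}-o(1)$. Its length is then at least $N\Delta/2$. So it suffices to verify (A.11) with $N\Delta/m$ of the claimed order.

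**Step 2: parts (b) and (c).** Keep $\sigma_t=1$. A *descent* to date $j$ sets $\delta_t=1/(j-t+3)$ for $2\le t\le j$. Let $A_{j,i}$ be the likelihood ratio when the descent is followed through date $i\le j$ and $\rho_t=1$ afterwards. It is a martingale in $i$.

For $U\sim N(0,1)$ and $u\ge3$, Gaussian integration gives

$$
E\Big[e^{-2yU/u-y^2/u^2}\,e^{(y+U)^2/(2(u-1))}\Big]=\Big(\frac{u-1}{u-2}\Big)^{1/2}e^{y^2/(2u)}.
$$

The first factor in the expectation is the squared one-step likelihood ratio for $\delta_t=1/u$. Iterating backward over $u=3,\dots,j+2$, with $y=0$ at the last step, yields

$$
EA_{j,j}^2\le E\big[A_{j,j}^2e^{X_j^2/4}\big]=(j+1)^{1/2}.
$$

Let $1\le r\le\ell/4$ be an integer, and let $J$ be the set of multiples of $r$ in $(r,\ell]$. With probability $\eta$, both priors choose $j$ uniformly from $J$. Prior 1 completes the descent to $j$, and prior 0 stops it at $j-r$. Then

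$$
\mathcal L_1-\mathcal L_0=\frac{\eta}{|J|}\sum_{j\in J}(A_{j,j}-A_{j,j-r}).
$$

The summands are martingale increments over disjoint time intervals, so they are orthogonal. Thus

$$
E(\mathcal L_1-\mathcal L_0)^2\le C\eta^2r\ell^{-1/2}\qquad\text{and}\qquad\Delta=\eta\sum_{u=3}^{r+2}u^{-1}.
$$

For (b), take $\ell=\lceil4m^\gamma\rceil$, $r=1$, and $\eta=c_1\ell^{1/4}N^{-1/2}$ with $c_1$ small. Because $\gamma<2/3$, $\eta$ tends to zero polynomially. Then (A.11) holds and $N\Delta\asymp m^{1/2-\gamma/4}$.

For (c), take $\ell=\lceil2m^\gamma\ln m\rceil$, $\eta=1/2$, and $r=\lfloor m^\epsilon\rfloor$ with $0<\epsilon<3\gamma/2-1$. Then $Nr\ell^{-1/2}\to0$, $N\to\infty$, and $\Delta\asymp\ln m$. Again (A.11) holds, and $N\Delta\asymp m^{1-\gamma}$.

**Step 3: Gaussian tilts.** Tilt a standard random walk started at zero by a weight proportional to $\exp(-\sum_tz_tX_t^2/2)$, where $z_t\ge0$. Backward integration shows that the result is a Gaussian TVP-AR(1) with

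$$
\rho_t=\sigma_t^2=\frac1{1+\theta_t},\qquad\theta_t=z_t+\frac{\theta_{t+1}}{1+\theta_{t+1}}, \tag{A.12}
$$

and $\theta_t=0$ after the last positive $z_t$. Before that date, $1/\theta_t=1/\theta_{t+1}+1$ wherever $z_t=0$.

**Step 4: a signed normal mixture.** Let $\varphi_w$ be the $N(0,w)$ density and fix $w_0>0$. We claim that for each integer $q\ge1$ there is a signed measure $\nu$ on $[w_0/2,3w_0/2]$, of total mass one, such that

$$
\|\nu\|\le(16e)^q,\qquad\int\frac{y^2\bar\varphi(y)^2}{\varphi_{w_0}(y)}\,dy\le Cq^{-1/2},\qquad\text{where }\bar\varphi:=\int\varphi_w\,\nu(dw). \tag{A.13}
$$

The construction combines moment matching, as in Cai and Low (2011), with a Cesàro mean of the kernels of Wand and Schucany (1990).

By scaling, take $w_0=1$ and write $w=1+u$. Bernstein's lemma states that a polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded by $(b+\sqrt{1+b^2})^n\le e^{bn}$ on the complex disc of radius $b$. So a polynomial of degree at most $8q$ that is bounded by one on $[-1/2,1/2]$ is bounded by $e^q$ on the disc of radius $1/16$. By Cauchy's estimate, its $i$th coefficient is at most $e^q16^i$ in absolute value.

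The linear functional sending $u^i$ to $(-1)^i(1-i/q)_+$ therefore has norm at most $(16e)^q$ on these polynomials. The Hahn–Banach and Riesz theorems give a measure $\nu$ with this norm bound whose moments satisfy

$$
\nu_i:=\int u^id\nu=(-1)^i(1-i/q)_+\qquad\text{for }i\le8q.
$$

With $He_i$ the Hermite polynomials, $\varphi_{1+u}=\varphi_1\sum_iu^iHe_{2i}/(2^ii!)$ and $yHe_{2i}=He_{2i+1}+2iHe_{2i-1}$. Orthogonality gives

$$
\int\frac{y^2\bar\varphi^2}{\varphi_1}\,dy=\sum_{i\ge0}(\nu_i+\nu_{i+1})^2\frac{(2i+1)!}{4^i(i!)^2}\le\sum_{i\ge0}(\nu_i+\nu_{i+1})^2(2i+1)^{1/2}.
$$

Here $|\nu_i+\nu_{i+1}|$ equals $1/q$ for $i<q$, equals zero for $q\le i<8q$, and is at most $2^{1-i}(16e)^q$ afterwards. The sum is at most $Cq^{-1/2}+Cq^{1/2}(e/16)^{2q}$, which proves (A.13).

**Step 5: part (a).** Let $w_0:=2/\min(1,\sigma_L^{-2}-1)$, $b:=(4w_0)^{-1/2}$, and $\ell:=\lceil4w_0m^\gamma\rceil$. Let $J$ be the set of integers in $[\ell/2,\ell-1]$.

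With probability $\eta$, draw $j$ uniformly from $J$ and $w$ from $|\nu|/\|\nu\|$, and tilt the block by $\varphi_w(X_j)/\varphi_j(X_j)$. This is (A.12) with $z_j=1/w-1/j\in(0,2/w_0]$, so $\sigma_t\in[\sigma_L,1]$. The first coefficient of the block stays at zero. In addition, prior 1 sets $\rho_{j+1}=1-b$ when $w$ is in the positive set of $\nu$, and prior 0 does so when $w$ is in the negative set.

Write $\epsilon:=\eta/\|\nu\|$. Then $\Delta=b\epsilon$ and

$$
\mathcal L_1-\mathcal L_0=\frac{\epsilon}{|J|}\sum_{j\in J}\frac{\bar\varphi(X_j)}{\varphi_j(X_j)}\Big(e^{-bX_j(X_{j+1}-X_j)-b^2X_j^2/2}-1\Big).
$$

The last factor has conditional mean zero and conditional variance $e^{b^2X_j^2}-1\le b^2X_j^2e^{b^2X_j^2}$. Since $b^2+1/(2j)\le1/(2w_0)$, (A.13) gives

$$
E(\mathcal L_1-\mathcal L_0)^2\le C\epsilon^2(\ell q)^{-1/2}.
$$

Take $\epsilon=c_1(\ell q)^{1/4}N^{-1/2}$ and $q=\lceil c_2\ln m\rceil$, with $c_1$ and $c_2$ small. Because $\gamma<2/3$, the probability $\eta\le\epsilon(16e)^q$ tends to zero polynomially. So (A.11) holds, with $N\Delta\asymp m^{1/2}(m^{-\gamma}\ln m)^{1/4}$. ∎

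### A.7 Proof of Theorem 4.3

For (b), use $K=(\ln m)^{1/2}/\sigma_L$ and reject when $\max(\widehat\Theta,\widehat s\ln m)>m^\kappa/2$. By the proof of Theorem 4.1, $\widehat\Theta-\Theta=O_p(\widehat s)$ uniformly. Under $H_0$, also $\widehat s=O_p(m^{1/4}\ln^2m)$. Both error probabilities therefore vanish.

For (a), normalize $\sigma_U=1$. We pull the walk toward zero on a random Cantor set of dates and bound the second moment of the likelihood ratio. Arias-Castro, Candès, Helgason, and Zeitouni (2008) treat related detection problems for paths hidden in graphs.

**Step 1: the alternatives.** Let $v:=\lfloor m^{1/8}\rfloor$. For a finite set $T$ of positive integers, let $\mathcal L_T$ be the likelihood ratio, relative to $H_0$, that is proportional to $\exp\{-\sum_{j\in T}X_{jv}^2/(2v)\}$.

The marked dates $jv$ are at least $v$ apart, so (A.12) gives $1/\theta_t\in[v/2,v]$ at each of them. At a date $i\ge0$ steps before the next marked date,

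$$
(v+i+1)^{-1}\le\delta_t\le(v/2+i+1)^{-1}.
$$

Hence $\Theta\ge|T|/2$, $\max_t\delta_t\le2/v$, and $\sum_t\delta_t^2\le2|T|/v$.

Now keep $\rho_t$ and reset $\sigma_t$ to one, which gives an element of $\Lambda_m^1$. The Kullback–Leibler divergence of the tilted law from the new one is at most $\sum_t\delta_t^2$. So it suffices to find a random $T\subset[1,m/v]$ whose size is a fixed number between $2m^{\kappa_0}$ and $o(v)$, and whose mixture likelihood ratio has second moment $1+o(1)$.

**Step 2: cross moments.** For points $j_1\le j_2\le\cdots$, successive Gaussian integration gives

$$
E\exp\Big\{-\sum_i\frac{X_{j_iv}^2}{2v}\Big\}=\prod_i(1+P_i)^{-1/2},\qquad P_i=j_i-j_{i-1}+\frac{P_{i-1}}{1+P_{i-1}},
$$

where $j_0=P_0=0$. Merge two sets $T$ and $T'$, listing the point of $T$ first in case of a tie. Then $E\mathcal L_T\mathcal L_{T'}$ is the product over the merged list of $\{(1+P^{o})/(1+P^{*})\}^{1/2}$. Here $P^o$ is computed within the point's own set and $P^*$ within the merged list.

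Call a point a *switch* if its predecessor in the merged list comes from the other set. Let $a^*$ be its distance to that predecessor. Let $a\ge a^*$ be its distance to the previous point of its own set, or to zero if there is none.

Before the first switch, all factors equal one. At a switch, the factor is at most $\{(2+a)/(1+a^*)\}^{1/2}$, and the two values of $P/(1+P)$ differ by at most $1/(1+a^*)$. Until the next switch, both recursions use the same gaps, which are at least one. So this difference contracts by a factor of at least four at each point. It follows that

$$
E\mathcal L_T\mathcal L_{T'}\le\prod_{\text{switches}}e^{1/(1+a^*)}\Big(\frac{2+a}{1+a^*}\Big)^{1/2}. \tag{A.14}
$$

**Step 3: clusters.** Let $R=8r$, with $r$ a large fixed integer. A level-$h$ *cell* consists of $R^h$ consecutive integers and splits into $R$ cells of level $h-1$. A level-0 *cluster* is the single point of its cell.

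To form a level-$h$ cluster, choose uniformly one of the $r$ even-numbered subcells in the first quarter of the cell. Independently, do the same in the last quarter. Place independent level-$(h-1)$ clusters in the two chosen subcells. The cluster has $2^h$ points.

For two independent clusters in the same level-$h$ cell, let $F_h$ be the product of the factors in (A.14) over the switches that come after the cell's first merged point. For exactly one of them, the first, the gap $a$ reaches outside the cell. In that factor, replace $2+a$ by $R^h$. Let $w_h:=EF_h$, so that $w_0=e$.

We bound the contributions to $F_h$ from each occupied quarter. Suppose the two clusters choose subcells $i$ and $i'$ there.

- If $i\ne i'$, there is exactly one switch after the first merged point of the quarter. It has $a^*\ge|i-i'|R^{h-1}/2$, so its factor is at most $e(6R/|i-i'|)^{1/2}$.
- If $i=i'$, which has probability $1/r$, the switches after that point contribute at most $(3R)^{1/2}$ times a copy of $F_{h-1}$.

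The first merged point of the last quarter may also be a switch. It has $a^*\ge R^h/2$, so its factor is at most $e\sqrt6$.

The two quarters are independent, and $E[(R/|i-i'|)^{1/2};\,i\ne i']\le8$. Therefore

$$
w_h\le C_0(1+w_{h-1}r^{-1/2})^2
$$

for an absolute constant $C_0\ge e$. Fix $r\ge16C_0^2$. By induction, $w_h\le4C_0$ for every $h$.

**Step 4: placing the cluster.** Choose $H$ with $R^H\le m^{1/8}<R^{H+1}$, and number the level-$H$ cells from the origin. Let $T$ be a level-$H$ cluster in cell $2i$, where $i\le m^{1/2}$ is drawn with probability $1/(iI_m)$ and $I_m:=\sum_{i\le m^{1/2}}1/i$. All marked dates are at most $2m^{3/4}$. Also,

$$
\tfrac12m^{\kappa_1}\le|T|=2^H\le m^{\kappa_1},\qquad\text{where }\kappa_1:=\frac{\ln2}{8\ln R}\le\frac1{24}.
$$

Consider two independent draws $T$ and $T'$. If $i'=i+n$ with $n\ge1$, there is a single switch. Then (A.14) is at most

$$
(1+o(1))\Big(\frac{2i'}{2n-1}\Big)^{1/2}\le(1+o(1))\big\{1+(3i/n)^{1/2}\big\},
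$$

uniformly in $i$ and $n$. If $i'=i$, the expectation of (A.14) is at most $(4i)^{1/2}w_H$. Since $\sum_{n\ge1}(i/n)^{1/2}/(i+n)\le C$, the second moment of the mixture likelihood ratio is at most

$$
1+o(1)+CI_m^{-2}\sum_{i\le m^{1/2}}\big(i^{-1}+i^{-3/2}\big)=1+o(1).
$$

This proves (a) for any $\kappa_0\in(0,\kappa_1)$. ∎

### A.8 Proof of Theorem 4.4

Fix $a\in(\sigma_L^2,\sigma_U^2)$ and a small $b>0$, and let $\vartheta$ be uniform on $[0,2\pi]$. Consider the random covariance matrices

$$
\Sigma_0=(a+b\cos\vartheta)I_2,\qquad\Sigma_1=aI_2+b\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.
$$

For $\omega\in\mathbb R^2$ with polar angle $\varsigma$, we have $\omega'\Sigma_1\omega=|\omega|^2\{a+b\cos(\vartheta-2\varsigma)\}$. This has the same law as $\omega'\Sigma_0\omega$. So the mixtures of $N(0,\Sigma_0)$ and of $N(0,\Sigma_1)$ have the same characteristic function. This is an instance of the mean value theorem of Ásgeirsson (1937).

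(a) Sufficiency follows from Theorem 4.1(c). For necessity, fix $\rho_0\in(0,1)$. Use independent two-date blocks $(\xi_1,\rho_0\xi_1+\xi_2)$, where $\xi\sim N(0,\Sigma_i)$ under prior $i$. The first coefficient of each block is zero. The second is $\rho_0$ under prior 0 and $\rho_0+\Xi$ under prior 1, where

$$
\Xi:=\frac{b\sin\vartheta}{a+b\cos\vartheta}.
$$

For small $b$, all parameters lie in $\Lambda_m^G$. The data have the same law under both priors. By the law of large numbers, uniform consistency therefore requires $E\chi(\rho_0+\Xi)=\chi(\rho_0)$.

The variable $\Xi$ is symmetric and nondegenerate, so the identity persists when an affine function is subtracted from $\chi$. We may thus assume $\chi(0)=\chi(1)=0$. If $\max\chi>0$, the identity fails at the largest maximizer. The same argument applies to $-\chi$. Hence $\chi=0$.

(b) Use independent centered Gaussian blocks $(X_1,X_2,X_3)$. Under prior $i$, let $(X_1,X_2)$ have covariance matrix $\Sigma_i$. Under both priors, let $\operatorname{Var}X_3=a$ and $\operatorname{Cov}(X_3,X_1)=\operatorname{Cov}(X_3,X_2)=b$. The two mixtures again have the same characteristic function.

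For small $b$, successive regressions put each block in the stated class, with zero coefficients at the first date and $\beta_2=0$. Under both priors, $\rho_2$ has mean zero. The sum of the AR coefficients at the third date is $\rho_3=b\,\mathbf 1'\Sigma_i^{-1}\mathbf 1$. Its mean is

$$
\frac{2b}{(a^2-b^2)^{1/2}}\ \text{ under prior 0},\qquad\frac{2ab}{a^2-b^2}\ \text{ under prior 1}.
$$

These differ. So $m^{-1}\sum_t\rho_t$ has different limits under two priors that give the data the same law. ∎
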